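# How Many Batches Do Causal Bandits with Unknown Graph Structure Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms for unknown graphs search for the parent of the reward sequentially, while many experiments can only be run in a few batches. We ask how many batches this search needs when the learner knows the essential graph and the transitive reduction has bounded branching. To find the parent among $n$ variables from $\widetilde O(n^{1/m})$ samples, $m$ batches are necessary and sufficient if the graph is known or is a tree. We prove that the answer is exactly $m(m+1)/2$ for moral graphs and $\Theta(m^2)$ for arbitrary DAGs. With constant reward gaps, the optimal regret in $r$ batches is therefore $n^{\Theta(1/\sqrt r)}$, against $n^{\Theta(1/r)}$ for a known graph. Our guarantees do not depend on clique sizes or on the number of chain components.

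## 1 Introduction

The regret of a multi-armed bandit grows with the number of arms unless the arms share some structure. In a causal bandit (Lattimore et al., 2016), the arms are interventions and the structure is a causal graph. Lu, Meisami and Tewari (2021) showed that this graph need not be known. Their algorithm CN-UCB starts from the essential graph and locates the parent $X_R$ of the reward by intervening on central nodes. On trees of bounded degree, its regret is polylogarithmic in the number of variables $n$.

CN-UCB waits for the outcome of one experiment before it designs the next. A gene perturbation screen or an email campaign, however, can test many interventions at once and can be repeated only a few times. On a tree the remedy is simple: replacing binary search by $n^{1/m}$-ary search finds $X_R$ in $m$ batches. The chain components of an essential graph have junction trees, so one might expect the same tradeoff in general.

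In this paper we determine the true tradeoff, which is polynomially worse. Some restriction on the graph is needed, since $n$ isolated variables may all have to be tested. We bound only the branching number, which is the out-degree of the transitive reduction (Definition 1).

**Our Contributions.** For bounded branching number and fixed $m\ge2$, we obtain the following counts.

| Causal graph | Batches needed to find $X_R$ from $\widetilde O(n^{1/m})$ samples |
|---|---|
| Known DAG, or unknown tree | $m$ |
| Unknown moral DAG | exactly $m(m+1)/2$ |
| Unknown arbitrary DAG | between $m(m+1)/2$ and $12m^2$ |

1. We design **B**atched **C**entral **C**lique search (BCC), which finds $X_R$ in a moral DAG in $m(m+1)/2$ batches.
2. We extend BCC to every DAG. Taking $m$ logarithmic gives regret polylogarithmic in $n$. Unlike the general guarantee for CN-UCB, ours needs no intersection-incomparability and has no sum of clique numbers.
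3. We prove a matching lower bound. With $m(m+1)/2-1$ batches, every algorithm needs $\widetilde\Omega(n^{m/(m^2-1)})$ samples.

These counts transfer to regret, with one more batch for exploitation when reward gaps are constant.

## 2 Related work

Our model is that of Lu, Meisami and Tewari (2021), who build on central node and central clique methods (Greenewald et al., 2019; Squires et al., 2020). Konobeev et al. (2023) search for $X_R$ without the essential graph. Their method is sequential and intervenes on $\Omega(n/\log n)$ nodes of a binary tree. We maintain a candidate set in the same way as they do. Shahverdikondori et al. (2026) study regret without identifiability assumptions. Batched bandits without causal structure were studied by Perchet et al. (2016) and Gao et al. (2019).

Two results on limited adaptivity are closest to ours, and both have the usual $n^{1/r}$ tradeoff. Lu, Martens, Niewerth and Tao (2023) find a target in a *known* DAG of bounded out-degree in $O(\log_{1+k}n)$ rounds of $k$ reachability queries. Choo and Shiragur (2023a) learn a whole causal graph in $r\le\log n$ rounds with $O(rn^{1/r}\nu)$ interventions, where $\nu$ is the verification number. Since $\nu$ can be linear in $n$ even for branching number one, this does not give a sublinear bound here. The first row of our table is a routine adaptation of these two works.

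Clique separators were used for causal discovery by Choo et al. (2022), and transitive reductions by Choo and Shiragur (2023b). Shiragur et al. (2023) search a clique separator sequentially with random pivots, and our Stage 2 is a parallel form of that step. Our new task is to decide, in a single batch, which cliques to search. Section 5 uses a sampling argument in the style of Clarkson (1995), and the lower bound is a form of pointer chasing (Nisan and Wigderson, 1993).

## 3 Preliminaries

### 3.1 Causal Models

Let $D$ be a DAG on a set $V$ of at most $n$ variables, $n\ge2$. Each variable takes $K$ values, and $P$ is their joint distribution. The ancestors $\mathrm{An}(v)$ and descendants $\mathrm{De}(v)$ include $v$. We write $\mathrm{De}(Z)=\bigcup_{v\in Z}\mathrm{De}(v)$.

The essential graph $\mathcal E(D)$ directs exactly those edges on which all DAGs Markov equivalent to $D$ agree. The connected components of its undirected part are the *chain components*, and $D$ is *moral* if there is only one. We use three standard facts (Andersson et al., 1997).

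- **(F1)** Each chain component is chordal and contains no v-structure of $D$.
- **(F2)** The directed edges of $\mathcal E(D)$ order the chain components acyclically.
- **(F3)** All vertices of a chain component have the same parents outside it.

For $v$ in a chain component $C$, let $\mathrm{Pa}_C(v)$ be its parents in $C$. The set $F(v)=\{v\}\cup\mathrm{Pa}_C(v)$ is a clique by (F1).

**Definition 1 (Branching Number).** Add a fictitious root $o$ with an edge to every variable, and put $F(o)=\emptyset$. A proper descendant $y$ of $v$ is an *immediate successor* of $v$ if no directed path from $v$ to $y$ has an interior vertex. The branching number is the largest number of immediate successors of a vertex, $o$ included.

For a causal tree this is the largest number of children. For a complete DAG it is one. The learner is given an upper bound $d\le n$ on it.

### 3.2 Batched Causal Bandit Problems

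An action is $\mathrm{do}()$ or $\mathrm{do}(v=x)$, and it reveals all variables and the reward. The reward has a single unknown parent $X_R$. Under action $a$ it has mean $\mu_a\in[0,1]$ and 1-sub-Gaussian noise. The regret is $R_T=\sum_{t\le T}(\max_a\mu_a-\mu_{a_t})$. As in Lu, Meisami and Tewari (2021), the learner knows $\mathcal E(D)$, $P$ and the constants in the following assumptions.

**Assumption 1.** The model is causally sufficient, and $P$ is Markov and faithful to $D$.

**Assumption 2 (Causal Effect Identifiability).** Every edge $v\to w$ has values $x,y$ with $|P(w=y\mid\mathrm{do}(v=x))-P(w=y)|>\varepsilon$.

**Assumption 3 (Reward Identifiability).** Every $v\in\mathrm{An}(X_R)$ has a value $x$ with $|\mu_{\mathrm{do}(v=x)}-\mu_{\mathrm{do}()}|\ge\Delta$.

Put $\gamma=\min\{\varepsilon,\Delta\}$. An instance is *separated* if each action $\mathrm{do}(X_R=x)$ is either optimal or at least $\Delta$ worse than optimal. Separation is never needed to find $X_R$.

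An *$r$-batch* policy divides time into at most $r$ consecutive batches. It chooses the length and the actions of each batch, possibly at random, from the observations in earlier batches. The notation $\widetilde O$ hides factors polylogarithmic in $nKT$.

## 4 BCC for moral graphs

We state the guarantee before describing the algorithm. All proofs are in Appendix A.

**Theorem 1 (Guarantee for Algorithm 1).** Let $D$ be moral and let $1\le m\le\log_2n$. Under Assumptions 1–3, with probability at least $1-\delta$, BCC identifies $X_R$ in $m(m+1)/2$ batches using
$$O\!\left(K\gamma^{-2}d\,n^{1/m}\,m^2\log^4(nK/\delta)\right)$$
samples. One further batch gives $\mathbb E R_T=\widetilde O(K\gamma^{-2}d\,n^{1/m})$ on separated instances. On all instances, $O(\log\log T)$ further batches give $\mathbb E R_T=\widetilde O(K\gamma^{-2}d\,n^{1/m}+\sqrt{KT})$.

### 4.1 Description of BCC

Set
$$B=\lceil32\gamma^{-2}\ln(8n^2K^2/\delta)\rceil,\qquad \lambda=\ln(200n^4/\delta),\qquad h=\lfloor\log_2n\rfloor+1.$$

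**Queries.** To *query* $v$ is to play each $\mathrm{do}(v=x)$ $B$ times, as CN-UCB does. The first batch also plays $\mathrm{do}()$ $B$ times, and earlier answers are reused. Call $v$ *positive* if $v\in\mathrm{An}(X_R)$ and *negative* otherwise. A query reveals the sign of $v$ and the set $\mathrm{De}(v)$ (Lemma 2).

**Candidates.** BCC keeps an *anchor* $z$, which is $o$ or a positive queried vertex. If $Z^-$ is the set of negative queried vertices, then $X_R$ lies in
$$W=(V\cap\mathrm{De}(z))\setminus\mathrm{De}(Z^-).$$
To *lower the anchor* is to replace $z$ by a positive queried proper descendant until there is none. The set $W$ never grows.

**Pieces.** Every chain component is a *piece*. In each piece $A$, fix a nonempty *central clique* $Q_A$ such that every component of $A\setminus Q_A$ has at most $|A|/2$ vertices. Every chordal graph has one (Gilbert et al., 1984). These components are again pieces, called the children of $A$.

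The cliques $Q_A$ partition $V$, so there are at most $n$ pieces. Within a chain component, two pieces are either nested, or disjoint and nonadjacent. Hence the pieces that meet a given clique of the component form a chain of length at most $h$.

**Probes.** For $u\in A$, let $c_A(u)=u$ if $u\in Q_A$. Otherwise let $c_A(u)$ be a fixed vertex of $Q_A$ adjacent to the child that contains $u$. Let $\mathrm{Sample}(Y,t)$ consist of $\lceil\lambda|Y|/t\rceil$ independent uniform draws from $Y$. For $Y\subseteq A$, define
$$\mathrm{Probe}(A,Y,t)=\{c_{A'}(u):u\in\mathrm{Sample}(Y,t),\ A'\text{ a piece with }u\in A'\subseteq A\}.$$

> **Algorithm 1: BCC.** Set $\rho=\lceil n^{1/m}\rceil$ and $z=o$.
>
> For each phase $a=m,m-1,\dots,2$, set $\tau=\rho^{a-1}/(2d)$ and run two stages.
>
> - **Stage 1 (one batch).** Query $\mathrm{Probe}(V,W,\tau/h)$ and lower the anchor.
> - **Stage 2 ($a-1$ batches).** For each piece $A$ that meets $F(z)$, start a list $(Q_A\cap W)\setminus\{z\}$. In each batch, query $\mathrm{Sample}(I,|I|/\rho)$ for every nonempty list $I$. Delete from $I$ its positive queried vertices with their parents, and its negative queried vertices with their children. After the last batch, lower the anchor.
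>
> **Stage 3 (one batch).** Query $W$, lower the anchor, and output $z$.

Phase $a$ takes $a$ batches and reduces the bound on $|W|$ from $\rho^a$ to $\rho^{a-1}$.

**Stage 1.** Call a piece *live* if it lies in $\mathrm{De}(z)\setminus\{z\}$ and contains more than $\tau$ candidates. A uniformly chosen candidate may have few descendants. The probes of a piece, in contrast, have all but $\tau$ of its candidates as descendants, whatever the orientation. So one batch leaves no live piece.

**Stage 2.** Many small pieces may remain, attached to at most $h$ central cliques. This stage finds where the sign changes in each of those cliques. Afterwards only the anchor and at most $d$ small pieces contain candidates.

**Stage 3.** At most $\rho$ candidates are left, and all are tested. The remaining rounds are spent on the $K$ actions $\mathrm{do}(z=x)$.

## 5 Extension of BCC to all causal graphs

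**Theorem 2 (Guarantee for Algorithm 2).** Let $D$ be any DAG and let $1\le m\le\log_2n$. Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 identifies $X_R$ in at most $12m^2$ batches using
$$O\!\left(K\gamma^{-2}d^2n^{1/m}\,m^2\log^5(nK/\delta)\right)$$
samples. The regret bounds of Theorem 1 hold with $d^2$ in place of $d$.

A piece can now have descendants in other chain components. Define the *closure* $\mathrm{cl}(u)$ recursively as $u$ together with the closures of all chain components into which $u$ has a directed edge of $\mathcal E(D)$. Here $\mathrm{cl}(A)=\bigcup_{u\in A}\mathrm{cl}(u)$. Closures are known to the learner. By (F2) and (F3), $\mathrm{cl}(u)\subseteq\mathrm{De}(u)$, and:

- **(F4)** If a directed path starts in a subset $A$ of a chain component $C$, and all its vertices in $C$ belong to $A$, then it ends in $\mathrm{cl}(A)$.

A piece $A$ is now *live* if $A\subseteq\mathrm{De}(z)\setminus\{z\}$ and $|\mathrm{cl}(A)\cap W|>\tau$. To define $\mathrm{Probe}(A,Y,t)$ for $Y\subseteq\mathrm{cl}(A)$, fix for each $u\in Y$ a vertex $\pi(u)\in A$ with $u\in\mathrm{cl}(\pi(u))$, and replace each sampled $u$ by $\pi(u)$. For a moral DAG these definitions agree with Section 4.

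Closures overlap, so we can no longer afford to probe every live piece. Algorithm 2 probes a random selection and repeats.

> **Algorithm 2: BCC for general graphs.** Run Algorithm 1 with $\rho=\lceil n^{1/(3m)}\rceil$, phases $a=3m,\dots,2$, and two changes.
>
> - **Stage 1 (at most $3m$ batches).** While live pieces exist, generate $Z_A=\mathrm{Probe}(A,\mathrm{cl}(A)\cap W,\tau/(2h))$ for each of them. Draw $k=4d\rho\lceil2\rho\lambda\rceil$ live pieces independently and uniformly, and query their probes in one batch. Then go through the drawn pieces in order. Whenever $A\subseteq\mathrm{De}(z)\setminus\{z\}$ and $Z_A$ has a positive vertex, move $z$ to the one of smallest label, denoted $y_A$.
> - **Stage 2 ($m$ batches).** Use $\mathrm{Sample}(I,|I|/\rho^3)$ for each list.

## 6 Lower bounds

**Theorem 3 (Lower Bound for Unknown Moral Graphs).** Let $r,j\ge1$ be integers with $j(j-1)/2\le r$, and put
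$$\alpha=\frac{j}{r+j(j-1)/2},\qquad L=6\log_2n,\qquad q=\left\lfloor\frac{n^\alpha}{600L^4}\right\rfloor.$$
There is a family of separated instances on moral DAGs with at most $n$ variables, sharing one essential graph and one observational distribution. They satisfy Assumptions 1–3 with $K=3$, $d=2$ and $\varepsilon=\Delta=1/3$. Moreover:

1. Every $r$-batch procedure with fewer than $q$ samples identifies $X_R$ with probability at most $0.3$ on some instance.
2. Every $(r+1)$-batch policy has $\mathbb ER_T\ge\min\{T,q\}/5$ on some instance.

The hard graph is a tree of cliques. The last vertex of each clique points to the child that leads to $X_R$, and there are too many children to test directly. The learner must therefore find the last vertices one after another. With about $\rho$ queries per batch, cliques of sizes $\rho^m,\rho^{m-1},\dots,\rho$ take $m+(m-1)+\dots+1$ batches.

The next result shows that this cost comes from the unknown orientation.

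**Theorem 4 (Known Graphs and Trees).** If $D$ is known, or is an unknown causal tree, then $m$ batches and $O(KBmd\,n^{1/m})$ samples identify $X_R$ with probability at least $1-\delta$. Conversely, both conclusions of Theorem 3 hold on a known directed path with $q=\lfloor n^{1/r}/12\rfloor$.

**Corollary 1.** Regard $K,d,\varepsilon,\Delta$ as arbitrary constants, and fix $m\ge2$. On moral DAGs, identifying $X_R$ with probability $2/3$ from $\widetilde O(n^{1/m})$ samples takes exactly $m(m+1)/2$ batches in the worst case. Regret $\widetilde O(n^{1/m})$ on separated instances takes exactly $m(m+1)/2+1$ batches. For known DAGs and for trees, the two numbers are $m$ and $m+1$.

For the lower bound, take $j=m$, $r=m(m+1)/2-1$ and $T=n$ in Theorem 3. Then $\alpha=m/(m^2-1)>1/m$.

For general $r$, choose $j$ with $j(j-1)/2\le r<j(j+1)/2$. Then $(\sqrt{2r}-j)^2\le j$, which is equivalent to $\alpha\ge1/\sqrt{2r}$. Theorem 1 with $m=j-1$ shows that the optimal exponent on moral DAGs is $(1+O(r^{-1/2}))/\sqrt{2r}$. For $r=1,2,3$ it is exactly $1,\ 2/3,\ 1/2$; the upper bound for $r=2$ is in Section A.1.

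Finally, Theorems 2 and 3 show that polylogarithmic sample complexity takes $\Theta((\log n/\log\log n)^2)$ batches. An algorithm limited to the $O(\log n)$ adaptive steps that CN-UCB uses on trees needs $\exp(\Omega(\sqrt{\log n}))$ samples on some moral DAG.

## 7 Discussion

On graphs of bounded branching, an unknown orientation is compatible with regret polylogarithmic in $n$, but it squares the number of batches, up to a constant factor.

Several questions remain. We do not know whether v-structures raise the count above $m(m+1)/2$. Except for $r=2$, we have not determined the exact exponent when $r$ is not a triangular number. We have not optimized the dependence on $K$, $d$ and $\gamma$, or the logarithmic factors. Lastly, our hard distributions are nearly deterministic, and fewer batches may suffice when every variable is noisy.

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

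We first prove four lemmas for general DAGs. We repeatedly use the following fact.

- **(S)** $\mathrm{Sample}(Y,t)$ misses a fixed subset of $Y$ of size at least $t$ with probability at most $e^{-\lambda}$.

**Lemma 1.** Let $v$ lie in the chain component $C$, and let $A\subseteq C\setminus\mathrm{Pa}_C(v)$ be connected. If $A$ meets or is adjacent to $\mathrm{De}(v)\cap C$, then $A\subseteq\mathrm{De}(v)$.

*Proof.* It suffices to show that any $u\in C\setminus\mathrm{De}(v)$ adjacent to some $w\in\mathrm{De}(v)\cap C$ is a parent of $v$. Necessarily $u\to w$. Take a directed path from $v$ to $w$, which stays in $C$ by (F2). If $w\ne v$, its predecessor $w'$ on the path is adjacent to $u$ by (F1), so $u\to w'$. Repeating along the path gives $u\to v$. ∎

**Lemma 2.** With probability at least $1-\delta/2$, every query at a vertex $v$ correctly determines the sign of $v$ and the set $\mathrm{De}(v)$.

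*Proof.* Draw $B$ samples of every action in advance. There are at most $2n^2K^2$ reward means and interventional marginal probabilities to estimate. Each estimate errs by $\gamma/4$ or more with probability at most $2e^{-B\gamma^2/32}$. So with probability at least $1-\delta/2$ none does.

On this event, by Assumption 3, $v$ is positive exactly when some $|\hat\mu_{\mathrm{do}(v=x)}-\hat\mu_{\mathrm{do}()}|$ exceeds $\gamma/2$. By Assumption 2, a neighbor is a child of $v$ exactly when one of its estimated probabilities differs from $P$ by more than $\gamma/2$. This determines $\mathrm{Pa}_C(v)$. By Lemma 1, $\mathrm{De}(v)\cap C$ is the component of $v$ in $C\setminus\mathrm{Pa}_C(v)$. Its closure is $\mathrm{De}(v)$ by (F4). ∎

From now on we analyze the algorithms with exact answers.

**Lemma 3 (Probes).** Let $Z=\mathrm{Probe}(A,Y,t)$. With probability at least $1-ne^{-\lambda}$, the following holds for every piece $A'\subseteq A$: at most $ht$ elements $u\in Y$ with $\pi(u)\in A'$ lie outside $\mathrm{De}(Z\cap A')$.

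*Proof.* Let $f(A')$ be the number of such elements. Sort $\{u\in Y:\pi(u)\in A'\}$ by the position of $c_{A'}(\pi(u))$ in the causal order of $Q_{A'}$. If this set has fewer than $t$ elements, then $f(A')\le t$.

Otherwise, by (S), one of the first $\lceil t\rceil$ elements is sampled, except with probability $e^{-\lambda}$. Call it $u_0$, and put $v=c_{A'}(\pi(u_0))\in Z\cap A'$. Fewer than $t$ elements precede $u_0$.

Every element $u$ from $u_0$ onward has $c_{A'}(\pi(u))\in\mathrm{De}(v)$. So either $\pi(u)\in\mathrm{De}(v)$, or $\pi(u)$ lies in a child of $A'$ adjacent to $\mathrm{De}(v)\cap Q_{A'}$. By Lemma 1, that child is contained in $\mathrm{De}(v)$ unless it meets $\mathrm{Pa}_C(v)$. At most one child meets this clique. Since $\pi(u)\in\mathrm{De}(v)$ implies $u\in\mathrm{De}(v)$, we obtain
$$f(A')\le t+\max_{A''\text{ child of }A'}f(A''),$$
where an empty maximum is zero. A union bound over pieces and induction over at most $h$ levels finish the proof. ∎

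**Lemma 4 (End of a Phase).** If Stage 1 leaves no live piece and Stage 2 empties all lists, then the phase ends with $|W|\le1+d\tau\le\rho^{a-1}$.

*Proof.* Let $z$ and $z'$ be the anchors after Stages 1 and 2. Let $C$ be the chain component of $z$, taken to be empty if $z=o$. Let $S$ be the union of $Q_A$ over the pieces $A$ that meet $F(z)$. The components of $C\setminus S$ are pieces disjoint from $F(z)$.

Each vertex of $S\cap\mathrm{De}(z)\setminus\{z\}$ either was never on a list or was deleted from one. It therefore lies in $\mathrm{De}(Z^-)$ or is an ancestor of a positive queried vertex. Since $z'$ has no positive queried proper descendant, every proper descendant of $z'$ in $S$ lies in $\mathrm{De}(Z^-)$.

We claim that $|\mathrm{De}(y)\cap W|\le\tau$ for each immediate successor $y$ of $z'$.

- If $y\notin C$, its chain component $A$ lies in $\mathrm{De}(z)\setminus\{z\}$ by (F3), and $\mathrm{De}(y)\subseteq\mathrm{cl}(A)$.
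- If $y\in C$, we may assume $\mathrm{De}(y)\cap W\neq\emptyset$. Every directed path from $y$ to a candidate avoids $\mathrm{De}(Z^-)$, and hence avoids $S$. Let $A$ be the component of $C\setminus S$ containing $y$. Then $\mathrm{De}(y)\cap W\subseteq\mathrm{cl}(A)$ by (F4), and $A\subseteq\mathrm{De}(z)\setminus\{z\}$ by Lemma 1.

In both cases $A$ was not live after Stage 1, which proves the claim. Summing over at most $d$ immediate successors gives $|W|\le1+d\tau=1+\rho^{a-1}/2\le\rho^{a-1}$. ∎

*Proof of Theorem 1.* An *interval* is a set of vertices of some $Q_A$ that are consecutive in its causal order. There are at most $n^2$ nonempty intervals. Every list is an interval at all times, because it arises from a clique by deleting prefixes and suffixes.

Suppose phase $a$ starts with $|W|\le\rho^a$. After Stage 1, all queried vertices in $\mathrm{De}(z)\setminus\{z\}$ are negative. Lemma 3 with $t=\tau/h$ then shows that no piece is live.

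Each initial list is an interval inside the old candidate set that contains no queried vertex. A probe contains all its sampled vertices. By (S) and a union bound over intervals, each list has size less than $\tau/h\le\rho^{a-1}$.

After a batch of Stage 2, a list $I$ is replaced by a subinterval that contains no sampled vertex. By (S) again, its size is less than $|I|/\rho$. Thus $a-1$ batches empty all lists, and Lemma 4 gives $|W|\le\rho^{a-1}$.

Stage 3 queries $X_R$, which is a descendant of every positive vertex. The anchor therefore ends at $X_R$. The number of batches is $\sum_{a=2}^m a+1=m(m+1)/2$.

Each batch makes $O(dh^2\lambda\rho)$ queries of $KB$ samples each, and fails with probability at most $2n^2e^{-\lambda}$. Together with Lemma 2, this proves the first claim. On a failed run the algorithm is stopped at its sample budget.

For the regret bounds take $\delta=1/T$, so that failures contribute at most 1. Each search sample also contributes at most 1. Every $\mu_a$ is an average of the means $\mu_{\mathrm{do}(X_R=x)}$, so some action on $X_R$ is optimal. These means have been estimated to within $\Delta/4$, so on a separated instance we commit to the empirically best one. Otherwise we run the $K$-armed policy of Gao et al. (2019, Corollary 1), which has regret $\widetilde O(\sqrt{KT})$ in $O(\log\log T)$ batches. They state this for Gaussian noise and note that it extends to sub-Gaussian noise. ∎

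**Two batches.** Query $\mathrm{Probe}(V,V,t)$ with $t=n^{1/3}$ and lower the anchor. Define $S$ as in Lemma 4. As above, $|S\cap W\setminus\{z\}|\le ht$, and each piece in $\mathrm{De}(z)\setminus\{z\}$ has at most $ht$ candidates.

Follow immediate successors from $z$ to a candidate outside $S$. After its last vertex in $\{z\}\cup(S\cap W)$, the path stays in one such piece. Each choice of that last vertex leads to at most $d$ pieces. Hence $|W|\le(1+ht)(1+dht)$, and a second batch can query all of $W$. The total is $\widetilde O(dn^{2/3})$ queries, which matches Theorem 3 with $r=j=2$.

### A.2 Proof of Theorem 2

Suppose $|W|\le\rho^a$, and consider a batch of Stage 1 that starts with $M\ge1$ live pieces. We show that fewer than $M/\rho$ remain. No new piece can become live, because $W$ and $\mathrm{De}(z)$ only shrink.

By Lemma 3, except with probability $n^2e^{-\lambda}$, every live $A$ satisfies
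$$|(\mathrm{cl}(A)\cap W)\setminus\mathrm{De}(Z_A)|\le\tau/2.$$
Fix such probes. Call $A$ positive if $Z_A$ contains a positive vertex, and negative otherwise. We expose the $k$ draws one at a time.

*Negative pieces.* Start with $W'=W$, and remove $\mathrm{De}(Z_A)$ from $W'$ whenever a negative piece $A$ is drawn. Call a negative piece *heavy* while $|\mathrm{cl}(A)\cap W'|>\tau$. Drawing a heavy piece removes more than $\tau/2$ elements. Since $4d\rho\cdot\tau/2=\rho^a$, this happens fewer than $4d\rho$ times.

Split the draws into $4d\rho$ blocks of length $\lceil2\rho\lambda\rceil$. Some block draws no heavy piece. For a given block, the probability that it draws none while at least $M/(2\rho)$ pieces stay heavy is at most $e^{-\lambda}$. So, except with probability $4d\rho e^{-\lambda}$, fewer than $M/(2\rho)$ negative pieces remain live.

*Positive pieces.* Write $A\succ A'$ if $A'\subseteq\mathrm{De}(y_A)\setminus\{y_A\}$. This relation is asymmetric, because $D$ is acyclic. Let $p_i$ count the positive pieces contained in $\mathrm{De}(z)\setminus\{z\}$ after $i$ draws. If the next draw is one of them, it is uniform among them, and by asymmetry at most half of them survive in expectation.

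Therefore $Y_i=p_i\mathbf 1\{p_i\ge M/(2\rho)\}$ satisfies
$$\mathbb E[Y_{i+1}\mid\text{first }i\text{ draws}]\le\left(1-\frac1{4\rho}\right)Y_i.$$
By Markov's inequality, $p_k<M/(2\rho)$ except with probability $2\rho e^{-k/(4\rho)}\le2\rho e^{-\lambda}$.

There are at most $n\le\rho^{3m}$ pieces, so $3m$ batches leave none live. Each batch of Stage 2 shrinks every list by a factor greater than $\rho^3$, so $m$ batches empty the lists. Lemma 4 gives $|W|\le\rho^{a-1}$.

The number of batches is at most $(3m-1)\cdot4m+1\le12m^2$. Each fails with probability at most $7n^2e^{-\lambda}$, for a total of at most $\delta/2$. A probe has at most $h\lceil4dh\rho\lambda\rceil$ vertices, so a batch makes $O(d^2h^2\lambda^2\rho^3)$ queries. Since $\rho^3\le8n^{1/m}$, the sample bound follows. Stage 3 and the regret bounds are handled as in Theorem 1. ∎

### A.3 Proof of Theorem 3

We may assume $q\ge1$. Put
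$$J=\frac{j(j-1)}2,\qquad b=\lceil48qL\rceil\le9L^2q,\qquad s=\left\lfloor\frac{n}{jb^{j-1}}\right\rfloor.$$
For $j\ge2$ we have $\alpha\le1/(j-1)$ and $b\le n^\alpha/4$, so $jb^{j-1}\le n$. Thus $s\ge1$ in all cases.

**The graph.** Take a complete $b$-ary tree with $j$ levels. Replace each node of level $i$ by a clique of size $k_i=sb^{j-i}$; below, "clique" means one of these. Split each non-leaf clique into $b$ equal *blocks*, one per child, and join each block completely to its child. There are $jsb^{j-1}\le n$ vertices.

Direct the edges from blocks to children, and order each clique independently and uniformly at random. The parents of each vertex are pairwise adjacent, so all these DAGs are moral and Markov equivalent. The only possible immediate successors of a vertex are the next vertex of its clique and the first vertex of its block's child. So $d\le2$.

Let $Q_1$ be the root clique, $g_i$ the last vertex of $Q_i$, and $Q_{i+1}$ the child attached to the block of $g_i$. Set $X_R=g_j$. The positive vertices are exactly those of the *path* $Q_1,\dots,Q_j$.

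**The distribution.** Variables take values in $\{0,1,2\}$, and the reward is $X_R/2$. Let $\nu$ be the following law on any set of variables. With probability $1-\eta$ all are 0. Otherwise they are independent, with probabilities $(\eta,1-2\eta,\eta)$. Put
$$P_\eta(x)=\prod_v\nu(x_v\mid x_{\mathrm{Pa}(v)}).$$
Over a clique $Q$ with parent block $\beta$ (empty for the root), the product telescopes to $\nu(x_{Q\cup\beta})/\nu(x_\beta)$. Hence $P_\eta$ does not depend on the orders.

As $\eta\to0$, each action yields its *ideal sample* with probability tending to one. For $\mathrm{do}()$ and $\mathrm{do}(v=0)$, this sample is all zero. For $\mathrm{do}(v=x)$ with $x\ne0$, the proper descendants of $v$ equal 1 and the non-descendants equal 0.

The unfaithful parameters of a discrete Bayesian network have Lebesgue measure zero (Meek, 1995). So there is a distribution $P$ arbitrarily close to $P_\eta$ that is Markov and faithful to one of our DAGs, and hence to all of them. Since $P_\eta$ is strictly positive, conditional probabilities are continuous there.

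Choose $\eta$ and $P$ so that, in every orientation, each action yields its ideal sample with probability at least $1-1/(20q)$. Then Assumptions 1–3 hold with $\varepsilon=\Delta=1/3$. The action $\mathrm{do}(X_R=2)$ has mean 1, and every other action has mean less than $2/3$.

**A search game.** A query *touches* its clique and all cliques above it. The *level* $i$ is the index of the deepest touched path clique, or 1 if there is none. After each batch the learner is told, in two steps:

1. which touched cliques are on the path, and the vertices $g_1,\dots,g_{i-1}$;
2. for each queried vertex, the set of later vertices in its clique.

This information determines the ideal samples, rewards included.

**Lemma 5.** Suppose a learner makes at most $q$ queries in $r+1$ batches, and the last batch is a single query. Then that query is $X_R$ with probability at most $1/4$.

*Proof.* We may assume the learner is deterministic. If no vertex of $Q_i$ has received a step 2 answer, let $U=Q_i$. Otherwise let $v$ be the causally latest such vertex, and let $U$ be the set of vertices of $Q_i$ after $v$, or $\{v\}$ if there are none. Let $U'$ be $U$ minus the blocks whose children are touched.

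After either step, the transcript is an intersection of constraints on single cliques. So the orders of different cliques remain independent. Untouched cliques are uniformly ordered, and $U$ is uniformly ordered subject to its last vertex lying in $U'$. The sequence $(g_1,\dots,g_j)$ is therefore uniform over
$$N=|U'|\,k_{i+1}\cdots k_j$$
possibilities. If $X_R$ has been queried, then $N=1$.

*Unlikely events.* Call a suffix $U$ of a clique *balanced* if it has at most $L\max\{1,|U|/b\}$ vertices in each block. The number in a block is hypergeometric with mean $|U|/b$. The Chernoff bound $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\mathbb EX$ applies to it. So all suffixes are balanced except with probability $n^2 2^{-L}\le1/16$.

Call a batch *lucky* if it raises the level by at least two, or raises it when $|U|>b$. Consider a batch of $q'$ queries that starts with $U$ balanced.

- Given $g_i$, the block of $g_{i+1}$ is uniform. So the level rises by two or more with probability at most $q'/b$.
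- If $|U|>b$, then $|U'|\ge|U|(1-qL/b)\ge|U|/2$. The batch touches at most $q'$ children of $Q_i$, so the level rises with probability at most $2Lq'/b$.

Summing over batches, the probability of a lucky batch that starts with $U$ balanced is at most $3Lq/b\le1/16$.

*Progress in one batch.* Let $\Phi=1/N$, but set $\Phi=0$ permanently once a batch is lucky or starts with $U$ unbalanced. We claim that a batch of $q'$ queries multiplies $\Phi$ by at most $2L^2\max\{1,q'\}$ in conditional expectation.

Each outcome $O$ of step 1 selects $N_O$ of the $N$ equally likely sequences. Its probability times $1/N_O$ is therefore exactly $1/N$.

Fix such an outcome, with its updated $U$ and $U'$. Let $q_O$ be the number of new queries in its current clique. For a queried $v\in U$, let $\xi_v$ count the vertices of $U'$ that are not before $v$. Then $\xi_v$ is uniform on $\{1,\dots,|U'|\}$. For $v\in U'$ this holds by symmetry. For $v\notin U'$, condition on the last vertex and use symmetry among the remaining ones.

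If $U$ contains a queried vertex, step 2 leaves at least $\min_v\xi_v/2$ vertices in $U'$. Otherwise it leaves $U'$ unchanged. So in expectation step 2 multiplies $1/N_O$ by at most
$$1+\sum_v\mathbb E\frac{2|U'|}{\xi_v}\le1+2q_O(1+\ln n)\le1+Lq_O.$$

We now sum over the outcomes that are not lucky. At most one keeps the level. The others require $|U|\le b$. Each newly touched child then accounts for at most $L$ of them, one per possible $g_i$ in its block. There are at most $q'$ such children, and together they hold at most $q'$ queries. The total factor is at most
$$(1+Lq')+L(q'+Lq')\le2L^2\max\{1,q'\},$$
which proves the claim.

*Conclusion.* Initially $N=s^jb^J\ge(n/2j)^jb^{-J}$. Also $(2j)^j\le4^{r+J}$, because $r+J\ge\max\{1,j(j-1)\}$. Since $n^j=(n^\alpha)^{r+J}$, at the end of the game
$$\mathbb E\Phi\le\frac{(2L^2)^{r+1}q^rb^J(2j)^j}{n^j}\le2L^2\left(\frac{36L^2q}{n^\alpha}\right)^{r+J}\le\frac{72}{600}<\frac18.$$
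Success implies $\Phi=1$ or one of the two unlikely events. Its probability is at most $1/8+1/16+1/16=1/4$. ∎

Now consider an $r$-batch procedure with fewer than $q$ samples. All its samples are ideal with probability at least $0.95$. Treating its output as a final query, Lemma 5 bounds its success probability over the random instance by $0.25+0.05$. This proves part 1.

For $t\le q$, the $t$-th action of an $(r+1)$-batch policy is the output of such a procedure. It intervenes on $X_R$ with probability at most $0.3$, so its expected regret is at least $0.7/3>1/5$. Summing over $t\le\min\{T,q\}$ proves part 2. ∎

### A.4 Proof of Theorem 4

Let $\rho=\lceil n^{1/m}\rceil$. Suppose a set $W$ containing $X_R$ has $|W|\le\rho^a$ with $a\ge2$, and put $\tau=\rho^{a-1}/(2d)$.

Let $D$ be known, and start with $Y=W$. While some variable $v$ has $|\mathrm{De}(v)\cap Y|>\tau$, pick one with no such proper descendant and remove the *cell* $\mathrm{De}(v)\cap Y$ from $Y$. There are at most $2d\rho$ picks. Each cell, and the final remainder, has size at most $1+d\tau$. Query all picks in one batch. Then $X_R$ lies in the cell of the first positive pick, or in the remainder if no pick is positive.

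For an unknown tree, maintain $W$ as in Section 4 and make the picks using an arbitrary rooting of the skeleton. Deleting them leaves components with at most $\tau$ candidates each. Query the picks and lower the anchor. Then $W\setminus\{z\}$ is a union of at most $d$ connected sets without queried vertices, so again $|W|\le1+d\tau$.

In both cases one batch leaves at most $\rho^{a-1}$ candidates. After $m-1$ batches, a last batch queries the at most $\rho$ that remain. This identifies $X_R$ and estimates its $K$ action means.

For the lower bound, take a directed path on $n$ vertices, construct its distribution as in Section A.3, and choose $X_R$ uniformly. Ideal samples reveal only the position of $X_R$ relative to the queried vertices. A batch thus has at most $2q+1$ outcomes, and a deterministic learner has at most $(2q+1)^r\le n/4$ possible outputs. This replaces Lemma 5, and the last two paragraphs of Section A.3 apply unchanged. ∎
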